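\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Optimal extrapolation in the Cox model]{Optimal extrapolation of survival probabilities beyond the follow-up in the Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately, and how far, a survival curve can be extended beyond censored data in the Cox model. Above an unknown threshold, the baseline hazard is any aggregate of generalized Pareto hazards or, more generally, is analytic with moderate growth in a sector. The censoring is arbitrary and the follow-up may be bounded. For a Pareto type tail, the best possible relative error at time $x$ is $e^{-V_n(x)}$, up to powers of $V_n(x)$, where $V_n$ is the least superharmonic majorant of half the logarithm of the expected number at risk. The bounds are non-asymptotic. For aggregates with such a tail, uniformly consistent estimation is possible if and only if $x$ is negligible compared with $\max_i T_{(i)}\ln^2 i$, where $T_{(i)}$ is the $i$th largest observed time. We also find the optimal exponent for life expectancy, and the minimax rate for the tail index under bounded follow-up.
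\end{abstract}

\maketitle

\section{Introduction}

In the proportional hazards model of Cox \cite{Cox}, the usual estimator of the survival function is constant after the last observed failure. When censoring is heavy, this constant is far from zero. Long-term survival probabilities and life expectancies must then be extrapolated. This is done routinely in the evaluation of medical treatments, mostly with parametric models, and the answer can depend strongly on the model chosen \cite{Lat}.

Grama and Jaun\^atre \cite{GJ} proposed to continue the baseline by a Pareto tail above a data-driven threshold, and to aggregate several such fits by averaging their cumulative hazards. Their leading example is a clinical trial which ends while many patients are still free of recurrence. Their theorems concern the tail index, for a known regression parameter and a deterministic threshold. As is usual for censored extremes \cite{EFG}, they need a positive fraction of uncensored observations above arbitrarily high levels. This excludes bounded follow-up, and even exponential censoring. Indeed, a condition at infinity identifies nothing after the end of a study. For recent work on long-term tail models we refer to \cite{JHL}.

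The aim of this paper is to find the optimal accuracy of extrapolation under any censoring. We keep the division of the baseline into a free part and a tail, but allow the tail hazard to be any aggregate of generalized Pareto hazards. Such hazards are analytic, and our proofs apply to larger analytic classes which contain the Weibull, gamma, log-normal and log-logistic laws. With unknown threshold and regression parameter, we obtain:
\begin{itemize}
\item upper and lower bounds with the same exponent for $\ln S(x\mid z)$, for every sample size, time and censoring law (Theorems \ref{upper} and \ref{lower});
\item the horizon of consistent estimation, which can be read from the data (Theorem \ref{horizon});
\item the optimal exponent for life expectancy (Theorem \ref{mean});
\item the minimax rate for the tail index in the Hall model when the follow-up is bounded (Theorem \ref{hall}).
\end{itemize}
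For example, take Pareto aggregates and a study of fixed length. The optimal error is $n^{-1/4+o(1)}$ at twice the length of the study and $n^{-1/6+o(1)}$ at four times this length. The horizon is of order $\ln^2n$, and life expectancy cannot be estimated at any polynomial rate.

The closest mathematical work concerns analytic continuation with deterministic errors. Brown and Grabovsky \cite{BG} proved that a completely monotone function known in $L^2(0,1)$ with precision $\eps$ is determined at $x>1$ with precision $\eps^{(2/\pi)\arcsin(1/x)+o(1)}$. Our exponent for bounded follow-up and fixed $x$ is the statistical counterpart of theirs. Related problems, including that of Stieltjes functions, are studied in \cite{DT,GH,Gra}. Entire functions observed through an exponential type window are treated by weighted potential theory in \cite{BDM}, and a logarithmic horizon appears in the prediction of unseen species \cite{OSW}. In our problem the noise level is an arbitrary monotone function of time, and the bounds must be uniform in this function and in $x$. This uniformity gives the horizon and the result on life expectancy.

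Section \ref{main} contains the model, the estimator and the general theorems. Explicit rates are computed in Section \ref{rates}. All proofs are in the Appendix.

\section{Main results}\label{main}

\subsection{Notations and model}

Let $X$ be the failure time, $C\in[0,\infty]$ the censoring time and $Z$ the covariate. Given $Z=z$, the times $X$ and $C$ are independent, the law of $C$ is arbitrary, and $X$ has survival function
\[
S(t\mid z)=e^{-H(t\mid z)},\qquad H(t\mid z)=e^{\beta\cdot z}H_0(t),\qquad H_0(t)=\int_0^th_0<\infty .
\]
We observe $n$ independent copies $(T_i,\Delta_i,Z_i)$ of $(T,\Delta,Z)$, where $T=X\wedge C$ and $\Delta=\mathbf 1_{X\le C}$. The ordered times are $T_{(1)}\ge\dots\ge T_{(n)}$. The observed and expected numbers at risk are
\[
Y_n(t)=\#\{i:T_i\ge t\},\qquad y_n(t)=n\PP(T\ge t).
\]

\begin{condition}\label{C1}
For some $B\ge1$, $|Z|\le B$ and $|\beta|\le B$. We put $\varrho=e^{B^2}$.
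\end{condition}

The generalized Pareto hazards are $1/(\sigma+\theta u)$, with $\sigma>0$ and $\theta\ge0$. The closed convex cone which they generate is the class $\cP$ of Stieltjes functions
\begin{equation}\label{stj}
g(u)=g(\infty)+\int_{[0,\infty)}\frac{\nu(ds)}{s+u}<\infty,\qquad u>0,
\end{equation}
with $g(\infty)\ge0$ and $\nu$ a positive measure; see \cite{Bon,SSV}. We call them \emph{Pareto aggregates}.

For $p\ge1/2$, let $\Sigma=\{w\ne0:|\arg w|<\pi/(2p)\}$. For $M\ge1$, let $\cA(p,M)$ be the cone of holomorphic functions $g$ on $\Sigma$ which are non-negative on $(0,\infty)$ and satisfy
\begin{equation}\label{class}
|wg(w)|\le M\,ug(u)\left(\frac{1\vee |w|/u}{\cos(p\arg w)}\right)^{M},\qquad u>0,\ w\in\Sigma .
\end{equation}
On the real axis this gives, for $0<u\le u'$,
\begin{equation}\label{real}
M^{-1}ug(u)\le u'g(u')\le M(u'/u)^Mug(u).
\end{equation}
We have $\cP\subset\cA(1/2,1)$, because
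\begin{equation}\label{half}
|s+w|\ge(s+|w|)\cos(\tfrac12\arg w),\qquad s\ge0 .
\end{equation}
In the sequel $\cG$ is either $\cA(p,M)$ or $\cP$. In the second case $p=1/2$ and $M=1$.

\begin{condition}\label{C2}
For some threshold $\tau\ge0$, the function $g=h_0(\tau+\cdot)$ is a non-zero element of $\cG$.
\end{condition}

The baseline is free on $[0,\tau]$. The model of \cite{GJ} is \eqref{stj} with $g(\infty)=0$ and one atom of mass $1/\theta$ at $\tau$. A Weibull hazard of shape $k$ is in $\cA(1/2,k\vee1)$, and a log-logistic or Burr hazard of shape $k$ is in $\cA((k\vee1)/2,k\vee1)$. A completely monotone $g$ with $ug(u)$ non-decreasing is in $\cA(1,1)$.

More generally, let $h_0$ be positive and analytic on $[\tau,\infty)$. Suppose that it continues analytically to a sector at infinity, in which $wh_0(w)\sim Aw^k\ln^jw$ with $A>0$ and $k,j\ge0$. By compactness, \ref{C2} holds for large $p$ and $M$. This covers the gamma, log-normal and truncated Cauchy laws for any $\tau>0$.

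We put $\lambda(x)=(x-\tau)h_0(x)$. By \eqref{real}, $\lambda$ is bounded away from zero on $[\tau+1,\infty)$. Under the von Mises condition $th_0(t)\to1/\theta$ it is also bounded above.

\subsection{Estimators and selection of the threshold}

Let $\widehat\beta$ be any estimator with $|\widehat\beta|\le B$. The Breslow estimator and the width of a band around it are
\[
\widehat H_0(t)=\sum_{T_i\le t}\frac{\Delta_i}{\sum_{T_j\ge T_i}e^{\widehat\beta\cdot Z_j}},
\qquad b(k)=\frac{2+\ln k}{\sqrt k}.
\]
Fix a critical value $D\ge1$. A \emph{fit at the threshold} $s\ge0$ is a function $G$ on $(s,\infty)$ with $G'(s+\cdot)\in\cG$ and
\begin{equation}\label{fit}
|G(t)-\widehat H_0(t)|\le D\,b(Y_n(t)),\qquad s<t\le T_{(1)} .
\end{equation}
For $\cG=\cP$ these constraints are linear in the parameters of \eqref{stj}, and $D$ is the only constant to be chosen.

Let $\widehat\tau$ be the smallest threshold at which a fit exists (see Lemma \ref{shift}), and let $G$ be any fit at $\widehat\tau$. Put $\widetilde H_0=\widehat H_0$ on $[0,\widehat\tau]$, $\widetilde H_0=G$ on $(\widehat\tau,\infty)$, and
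\[
\widetilde S(t\mid z)=\exp\bigl(-e^{\widehat\beta\cdot z}\widetilde H_0(t)\bigr).
\]
The principle of taking the simplest model inside a confidence band is that of \cite{Don}.

\subsection{Optimal accuracy of $\widetilde S$}

Let $q\ge0$ be bounded and non-increasing on $(0,\infty)$. A \emph{majorant} of $q$ is a non-negative superharmonic function $U$ on $\Sigma$ such that $U\ge q$ on $(0,\infty)$. Set
\[
\cV q(u)=\inf\{U(u):U\text{ is a majorant of }q\},\qquad u>0 .
\]
With $\ln_+y=\ln(y\vee1)$, we define for $u>0$ and $x>\tau$
\[
q_n(u)=\tfrac12\ln_+y_n(\tau+u),\qquad V_n(x)=\cV q_n(x-\tau).
\]
Replacing $y_n$ by $Y_n$ defines $\widehat q_n$ and $\widehat V_n$. Here $e^{-q_n}$ is the size of the noise in the data, and $\cV$ describes how analyticity carries this precision to other times. Finally, let
\[
\Xi_n=\max\Bigl\{\sqrt n|\widehat\beta-\beta|,\ \sup_{t\le T_{(1)}}\frac{|\widehat H_0(t)-H_0(t)|}{b(Y_n(t))}\Bigr\}.
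\]
The letter $c\ge1$ denotes constants depending only on $p$, $M$ and $B$.

\begin{theorem}\label{upper}
Assume \ref{C1} and \ref{C2}.

\textup{(i)} For all $n$, $D\ge1$ and $r>0$,
\begin{gather*}
\PP(\Xi_n>D)\le12\varrho^2D^{-2}+\PP\bigl(2B\varrho^3\sqrt n|\widehat\beta-\beta|>D\bigr),\\
\PP\Bigl(\sup_{x>\tau}|\widehat V_n(x)-V_n(x)|>r\Bigr)\le9e^{-2r}.
\end{gather*}

\textup{(ii)} Whenever $D\ge\Xi_n$, we have $\widehat\tau\le\tau$ and, for every $x>\tau$ with $\widehat V_n(x)\ge c$,
\[
\sup_{t\le x,\ |z|\le B}\left|\ln\frac{\widetilde S(t\mid z)}{S(t\mid z)}\right|
\le cD\,(D+\lambda(x))\,\widehat V_n(x)^{c}\,e^{-\widehat V_n(x)} .
\]
\end{theorem}

Part (ii) is deterministic, so $D$ may depend on the data. The next theorem shows that the exponent cannot be improved near any baseline, even if $\beta$, $\tau$ and the censoring law are known. We write $\PP_j$ and $S_j$ for the model in which $h_0$ is replaced by $h_j$ and everything else is unchanged.

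\begin{theorem}\label{lower}
Assume \ref{C1} and \ref{C2}. Let $n\ge1$, $x>\tau$, $0<\eta\le1$ and $v=2+V_n(x)$. There exist baselines $h_1,h_2$, equal to $h_0$ on $[0,\tau]$, with the following properties.

\textup{(i)} They satisfy $|h_j/h_0-1|\le\eta/2$ and \ref{C2}, with $M+1$ in place of $M$ if $\cG=\cA(p,M)$. Their exponents at $x$ differ from $V_n(x)$ by at most $4$ if $\cG=\cA(p,M)$, and by at most $4+c\eta\lambda(x)$ if $\cG=\cP$.

\textup{(ii)} For every $|z|\le B$ and every estimator $\check S$,
\[
\max_{j=1,2}\PP_j\left(\left|\ln\frac{\check S}{S_j(x\mid z)}\right|\ge c^{-1}\eta\,\lambda(x)\,v^{-c}e^{-v}\right)\ge\frac25 .
\]
\end{theorem}

\subsection{The extrapolation horizon}

The asymptotic results use one more condition.

\begin{condition}\label{C3}
The law of $(X,C,Z)$ does not depend on $n$, $\PP(T>\tau)>0$, and $\widehat\beta-\beta=O_{\PP}(n^{-1/2})$.
\end{condition}

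The partial likelihood estimator on a fixed interval, projected on the ball of radius $B$, has this rate when its information matrix is non-singular \cite{AG}. Define
\begin{gather*}
\Lambda_n=\sup_{t>0}t\,(\ln_+y_n(t))^{1/p},\qquad
\widehat\Lambda_n=\max_{i\le n}T_{(i)}(\ln i)^{1/p},\\
\widehat W_n(x)=\max_{i\le n}\,(1\wedge T_{(i)}/x)^p\ln i .
\end{gather*}

\begin{theorem}\label{horizon}
Assume \ref{C1}--\ref{C3} and $th_0(t)\to1/\theta\in(0,\infty)$. Then $\ln(\widehat\Lambda_n/\Lambda_n)=O_{\PP}(1)$. Moreover, let $x_n\ge\tau+1$.

\textup{(i)} If $x_n/\Lambda_n\to0$, then with $D=1+\widehat W_n(x_n)$,
\[
\sup_{t\le x_n,\ |z|\le B}\bigl|\widetilde S(t\mid z)/S(t\mid z)-1\bigr|\xrightarrow{\ \PP\ }0 .
\]

\textup{(ii)} Otherwise, there are two sequences of baselines as in Theorem \ref{lower}\textup{(i)} such that no estimator of $S(x_n\mid z)$ has relative error tending to $0$ in probability under both.
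\end{theorem}

If $\PP(T\ge t)\asymp t^{-k}$, then $\Lambda_n\asymp n^{1/k}$ is of the order of the largest observation. The horizon lies well beyond the data when censoring is much heavier, as in Section \ref{rates}.

\subsection{Life expectancy}

Fix $|z|\le B$ and let $\mu=\int_0^\infty S(t\mid z)dt$. Define
\[
E_n=\inf_{x\ge\tau+1}\bigl\{H(x\mid z)-\ln x+V_n(x)\bigr\}.
\]
Take $D=\ln\ln n$. Let $\bar x$ be the largest solution of $\widehat W_n(x)=\sqrt D$, or $0$ if there is none, and put $\widetilde\mu=\int_0^{\bar x}\widetilde S(t\mid z)dt$.

\begin{theorem}\label{mean}
Assume \ref{C1}--\ref{C3} and $\liminf_{t\to\infty}H(t\mid z)/\ln t>1$. Then $E_n\to\infty$ and, for every $\eps>0$,
\[
\PP\bigl(|\widetilde\mu-\mu|\le e^{-(1-\eps)E_n}\bigr)\to1 .
\]
Conversely, there are two sequences of baselines as in Theorem \ref{lower}\textup{(i)}, with $\eta\to0$, whose life expectancies $\mu_1,\mu_2$ satisfy, for every estimator $\check\mu$ and every $\eps>0$,
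\[
\liminf_{n\to\infty}\max_{j=1,2}\PP_j\bigl(|\check\mu-\mu_j|\ge e^{-(1+\eps)E_n}\bigr)\ge\frac25 .
\]
\end{theorem}

\section{Computation of explicit rates of convergence}\label{rates}

In this section we assume \ref{C1}--\ref{C3} and write
\[
\omega(r)=\frac2\pi\arcsin\bigl((r\wedge1)^p\bigr).
\]

\subsection{Bounded follow-up}

Suppose that $t_C=\sup\{t:\PP(C>t)>0\}$ is finite, and put $u_C=t_C-\tau$.

\begin{theorem}\label{bounded}
Uniformly in $x>\tau$,
\[
V_n(x)\sim\frac12\,\omega\Bigl(\frac{u_C}{x-\tau}\Bigr)\ln n ,
\]
and $\Lambda_n\asymp(\ln n)^{1/p}$. In the setting of Theorem \ref{mean}, $E_n=o(\ln n)$. If $H(t\mid z)\sim A\ln t$ with $A>1$, then $E_n\sim p^{-1}(A-1)\ln\ln n$. If $H(t\mid z)\sim At^k$ with $A,k>0$, then
\[
E_n\sim(k+p)\Bigl(\frac Ap\Bigr)^{\frac p{k+p}}\Bigl(\frac{u_C^p\ln n}{\pi k}\Bigr)^{\frac k{k+p}} .
\]
\end{theorem}

Far from the data, the design enters only through $u_C^p\ln n$. Doubling $u_C$ is therefore worth as much as raising the sample size to the power $2^p$.

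\subsection{Observed times of Weibull type}

Suppose that $-\ln\PP(T\ge t)\sim(t/\sigma)^k$ with $\sigma,k>0$. An example is a Pareto type lifetime with Weibull censoring. The largest observation is then equivalent to $t_n=\sigma(\ln n)^{1/k}$.

\begin{theorem}\label{weibull}
We have $\Lambda_n\asymp(\ln n)^{1/k+1/p}$ and, for each $\xi>0$, $V_n(\tau+\xi t_n)\sim\frac12\Psi(\xi)\ln n$, where
\[
\Psi(\xi)=\int_0^1\omega\bigl(\xi_0r^{1/k}/\xi\bigr)dr,\qquad
\xi_0^k=1-\int_0^1\omega(r^{1/k})\,dr .
\]
\end{theorem}

For Pareto aggregates and exponential censoring, $\xi_0=1/2$ and $\Psi(1)=1/\pi$. The data end at a time of order $\ln n$, the optimal error there is $n^{-1/(2\pi)+o(1)}$, and the horizon is of order $\ln^3n$. The proof shows that $\Psi$ is unchanged if all observations are censored at $t_n/2$, where $n^{1/2+o(1)}$ individuals are still at risk.

\subsection{The Hall model with bounded follow-up}

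Let $\cG=\cP$, $t_C<\infty$ and $th_0(t)\to1/\theta\in(0,\infty)$. Then $\phi(u)=1/\theta-uh_0(\tau+u)$ is non-increasing and tends to $0$. The Hall condition of \cite{GJ}, with exponent $0<\rho<1$, takes the form
\begin{equation}\label{hallc}
\phi(u)\le Ku^{-\rho},\qquad u>0 .
\end{equation}
In this subsection only, $\tau$ is given; any valid threshold smaller than $t_C$ will do. With $D=\ln\ln n$, define
\[
1/\widehat\theta=\inf\Bigl\{\lim_{t\to\infty}tG'(t):G\text{ is a fit at }\tau\Bigr\}.
\]

\begin{theorem}\label{hall}
The estimator $\widehat\theta$ is consistent. Under \eqref{hallc},
\[
\widehat\theta-\theta=O_{\PP}\bigl((\ln n)^{-2\rho}\bigr).
\]
Moreover, there are two sequences of baselines satisfying \ref{C2}, and \eqref{hallc} with $2K$ in place of $K$, such that no estimator of the tail index has error $o_{\PP}((\ln n)^{-2\rho})$ under both.
\end{theorem}

The estimator uses neither $K$ nor $\rho$.

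\section{Conclusion}

In the classes considered here, one function of the numbers at risk gives the accuracy of extrapolated survival probabilities, the horizon of extrapolation and the accuracy of life expectancy. The risk set is pooled over the covariates, so a group with short follow-up has the same horizon as the whole cohort.

Theorems \ref{upper} and \ref{lower} leave a gap of a power of $V_n$, and the constants have not been optimized. Outside the class $\cP$, the estimator needs $p$ and $M$. Gompertz tails and cure fractions are not covered. Like any assumption about times after the end of a study, \ref{C2} cannot be fully checked from the data.

\appendix
\section{Proofs of the results}

\subsection{Properties of the majorant}

For $r>0$, let $\Omega_r(w)=\frac2\pi\Re\arcsin((r/w)^p)$ on $\Sigma\setminus(0,r]$, and $\Omega_r=1$ on $(0,r]$. This function is continuous, takes values in $[0,1]$, is harmonic off $(0,r]$ and vanishes on the edges of $\Sigma$. It is therefore superharmonic, and $\Omega_r(u)=\omega(r/u)$ for $u>0$.

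A superharmonic function which is bounded below, and has non-negative lower limits at all but finitely many boundary points of the slit sector, is non-negative \cite[Section 3.6]{Ran}. Hence, for a non-negative superharmonic $U$ on $\Sigma$ and a constant $Q\ge0$,
\begin{equation}\label{minp}
U\ge Q\text{ on }(0,r]\quad\Longrightarrow\quad U\ge Q\,\Omega_r\text{ on }\Sigma .
\end{equation}

\begin{lemma}\label{pot}
\textup{(a)} The operator $\cV$ is monotone, positively homogeneous and $1$-Lipschitz in the uniform norm, and commutes with dilations. Also $q\le\cV q\le\sup q$ and $\cV\mathbf 1_{(0,r]}(u)=\omega(r/u)$.

\textup{(b)} The function $\cV q$ is non-increasing, and $\cV q(u)\ge\omega(r/u)\cV q(r)$ for all $r,u>0$. In particular, $\cV q(u)\ge(1-\sqrt\eps)\cV q(r)$ if $(r/u)^p\ge1-\eps$ and $0<\eps<1$.

\textup{(c)} If $W=\sup_{u>0}(1\wedge u/a)^pq(u)$, then $\frac2\pi W\le\cV q(a)\le2W$.
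\end{lemma}

\begin{proof}
Part (a) follows from the definition and \eqref{minp}. If $U$ is a majorant and $k>1$, then so is $U(\cdot/k)$. Thus $\cV q$ is non-increasing. Every majorant is then at least $\cV q(r)$ on $(0,r]$, and \eqref{minp} gives (b), since $\frac2\pi\arcsin(1-\eps)\ge1-\sqrt\eps$. The lower bound in (c) follows from (b). For the upper bound, use the majorant $W\Re(1+(a/w)^p)$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\begin{lemma}\label{shift}
If $g\in\cA(p,M)$ and $s\ge0$, then $g(s+\cdot)\in\cA(p,M+1)$. Moreover, the set of thresholds at which a fit exists has a smallest element.
\end{lemma}

\begin{proof}
Apply \eqref{class} at $w+s$ and $u+s$. The first claim follows from $|\arg(w+s)|\le|\arg w|$, from \eqref{half}, and from
\[
\max\Bigl\{\frac{|w|+s}{u+s},\ \frac{|w|(u+s)}{u(|w|+s)}\Bigr\}\le1\vee\frac{|w|}u .
\]

A fit exists at $T_{(1)}$. Let $G_k$ be fits at thresholds $s_k\downarrow s<T_{(1)}$. By \eqref{fit} and the mean value theorem, $g_k=G_k'(s_k+\cdot)$ is bounded at points $u_k$ lying in a compact subset of $(0,\infty)$. By \eqref{class} and Montel's theorem, a subsequence of $g_k$ converges locally uniformly. Its limit is in $\cG$; for $\cP$, which is closed under pointwise limits, see \cite[Theorem 2.2]{SSV}. Along a further subsequence, $G_k$ converges pointwise on $(s,\infty)$ to a fit at $s$.
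\end{proof}

The next lemma is a form of the two-constants theorem. It needs no prior bound on the size of $g_2$.

\begin{lemma}\label{stab}
Let $g_1,g_2\in\cA(p,M)$, let $F$ be a primitive of $g_1-g_2$, and let $D>0$. Suppose that $|F(u)|\le D(1+q(u))e^{-q(u)}$ whenever $q(u)>0$. If $v=\cV q(a)\ge c$, then
\[
\sup_{0<u\le a}|F(u)|\le c\,(D+ag_1(a))\,v^{6M}e^{-v}.
\]
\end{lemma}

\begin{proof}
Let $A$ be the supremum. It is finite, since $q>0$ near $0$, and we may assume $A>0$. Put $K=D+A+ag_1(a)$. By \eqref{real},
\[
ag_2(a)\le c\int_{a/2}^ag_2\le c\Bigl(\int_{a/2}^ag_1+2A\Bigr)\le cK .
\]
Bound $F'$ by \eqref{class} with $u=a$. Integrate along the axis from $|w|\wedge a$ to $|w|$, and then along a circular arc. This gives
\[
|F(w)|\le cK\left(\frac{1\vee|w|/a}{\cos(p\arg w)}\right)^M .
\]

Fix $0<r\le a$ and let $\eps=v^{-2}$. If $\zeta=(r/w)^p$ has $\Re\zeta>\eps$, then $|w|/a\le\eps^{-2}$ and $\cos(p\arg w)\ge\eps/|\zeta|$. Hence
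\[
\Phi(\zeta)=\frac{\eps^{3M}F(r\zeta^{-1/p})}{cK(1+\zeta)^M}
\]
is bounded by $1$ on $\Re\zeta>\eps$. As $\eps(1+q)\le e^{\eps q}$, the hypothesis gives, for real $\zeta>\eps$,
\[
|\Phi(\zeta)|\le\exp\bigl(-(1-\eps)q(r\zeta^{-1/p})\bigr).
\]
Since $q$ is non-increasing, it follows that
\[
U(w)=-(1-\eps)^{-1}\ln\bigl|\Phi\bigl(\eps+(r/w)^p\bigr)\bigr|
\]
is a majorant of $q$. At $w=r(1-\eps)^{-1/p}$, Lemma \ref{pot}(b) gives
\[
-\ln|\Phi(1)|\ge(1-\eps)(1-\sqrt\eps)v\ge v-2 .
\]
Thus $|F(r)|\le cKv^{6M}e^{-v}$ for all $r\le a$, that is,
\[
A\le cv^{6M}e^{-v}(D+A+ag_1(a)).
\]
For large $v$ the first factor is at most $1/2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}\textup{(i)}]
Let $H^*$ be the Breslow estimator computed with the true $\beta$. The process $m(t)=H^*(t)-H_0(t\wedge T_{(1)})$ is a local martingale \cite{AG}, and so is $L(t)=\int_0^{t\wedge T_{(1)}}dm/b(Y_n)$. The uncensored times are almost surely distinct. So the quadratic variation of $L$ is at most
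\[
\varrho^2\sum_{k\ge1}\frac1{k(2+\ln k)^2}\le\frac34\varrho^2 .
\]
Doob's inequality gives $\PP(\sup|L|>D/4)\le12\varrho^2D^{-2}$. Since $b(Y_n(t))$ is non-decreasing, integration by parts, as in \cite{Gill}, yields $|m(t)|\le2b(Y_n(t))\sup|L|$ for $t\le T_{(1)}$. For the same $t$,
\begin{gather*}
|\widehat H_0(t)-H^*(t)|\le B\varrho^2|\widehat\beta-\beta|\,H^*(t),\\
H^*(t)\le\varrho\bigl(1+\ln(n/Y_n(t))\bigr)\le\varrho\sqrt n\,b(Y_n(t)).
\end{gather*}
These bounds prove the first inequality.

For the second, by Lemma \ref{pot}(a), it suffices to show that for $K\ge2$, with probability at least $1-9/K$,
\begin{equation}\label{ratio}
Y_n\le Ky_n\quad\text{and}\quad y_n\le K(Y_n\vee1)\quad\text{everywhere.}
\end{equation}
The first part fails with probability at most $1/K$, by Daniels' inequality \cite[Chapter 9]{SW}. Let $s_k=\sup\{t:y_n(t)\ge Kk\}$ for integers $1\le k\le n/K$. By left continuity, $y_n(s_k)\ge Kk$. If the second part fails, then $Y_n(s_k)\le k$ for some $k$. By Chernoff's bound, this has probability at most $\sum_{k\ge1}e^{-Kk/8}\le8/K$.
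\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}\textup{(ii)}]
As $D\ge\Xi_n$, the function $H_0$ is a fit at $\tau$. Hence $\widehat\tau\le\tau$, and
\begin{equation}\label{band}
|\widetilde H_0(t)-H_0(t)|\le2Db(Y_n(t)),\qquad t\le T_{(1)} .
\end{equation}
Put $a=x-\tau$ and $v=\widehat V_n(x)$. For $t=\tau+u$, the right side of \eqref{band} equals $4D(1+\widehat q_n(u))e^{-\widehat q_n(u)}$. By Lemma \ref{shift}, we can apply Lemma \ref{stab}, with $M+1$, to $F=(H_0-\widetilde H_0)(\tau+\cdot)$. For $t\le\tau$ we use \eqref{band} and $Y_n(t)\ge e^{2v}$. Together these give
\[
\sup_{t\le x}|\widetilde H_0(t)-H_0(t)|\le c(D+\lambda(x))v^ce^{-v}.
\]

The remaining term is $|e^{\widehat\beta\cdot z}-e^{\beta\cdot z}|H_0(x)\le cDn^{-1/2}H_0(x)$. Since $v\ge1$, Lemma \ref{pot}(c) gives $u\le a$ with $(u/a)^p\widehat q_n(u)\ge1/4$. Then $(a/u)^p\le2\ln n$ and $\tau+u\le T_{(1)}$. Using $\widehat H_0\le\varrho(1+\ln n)$ and \eqref{real},
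\[
H_0(x)\le\varrho(1+\ln n)+2D+M\lambda(x)\ln(a/u)\le c(D+\lambda(x))\ln n .
\]
Finally, $1\le v\le\frac12\ln n$ implies $n^{-1/2}\ln n\le2ve^{-v}$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We use the one-dimensional case of the Ohsawa--Takegoshi theorem \cite{OT}, with the constant of \cite{Blo}: if $\varphi$ is subharmonic on the unit disc and $\varphi(0)>-\infty$, there is a holomorphic $f_0$ with $f_0(0)=1$ and $\int|f_0|^2e^{-\varphi}\le\pi e^{-\varphi(0)}$. Integrals over plane domains are with respect to area.

\begin{lemma}\label{bump}
Let $a>0$, $v=2+\cV q(a)$, $k=\lceil M\rceil+2$ and $\psi(w)=\min(|w|/a,a/|w|)^k$. There is a holomorphic $F$ on $\Sigma$, with $F(0+)=0$ and $0\le F\le1$ on $(0,\infty)$, such that
\begin{gather}
|wF'(w)|\le\psi(w)\ \text{ on }\Sigma,\qquad
|uF'(u)|\le\psi(u)\frac{e^{-\cV q(u)}}{1+\cV q(u)}\ \text{ for }u>0,\label{small}\\
\min\Bigl\{F(a),\ \frac1a\int_0^aF\Bigr\}\ge c^{-1}v^{-c}e^{-v}.\label{large}
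\end{gather}
The derivative $F'$ extends continuously to each edge of $\Sigma$.
\end{lemma}

\begin{proof}
By dilation, take $a=1$. We use the variable $\zeta=w^{-p}$, which runs over the right half-plane $\Pi$. Let $\eps=v^{-2}$ and $\zeta_0=1+\eps$. By Lemma \ref{pot}(b),
\[
\cV q(\zeta_0^{-1/p})\le\frac{v-2}{1-1/v}<v .
\]
So there is a majorant $U$, viewed as a function on $\Pi$, with $U(\zeta_0)\le v$. Map $\Pi$ to the disc by $(\zeta-\zeta_0)/(\zeta+\zeta_0)$ and apply the Ohsawa--Takegoshi theorem to $\varphi=-(1+\eps)U$. Multiplying the result by $e^{-v/2}(2\zeta_0)^2(\zeta+\zeta_0)^{-2}$, we obtain a holomorphic $f$ on $\Pi$ with
\[
f(\zeta_0)=e^{-v/2},\qquad\int_\Pi|f|^2e^{(1+\eps)U}\le c .
\]

For $\zeta\in\Pi$, put $N(\zeta)=|f(\zeta+\eps)|+|f'(\zeta+\eps)|$. Cauchy's estimates, averaged over a disc of radius $r\le\eps$, give
\begin{equation}\label{disc}
N(\zeta)^2\le cr^{-4}\exp\Bigl(-(1+\eps)\inf_{|\zeta'-\zeta-\eps|<r}U(\zeta')\Bigr).
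\end{equation}
In particular, $N^2\le c\eps^{-4}$ on $\Pi$.

Now let $\zeta>0$ and $Q=\cV q(\zeta^{-1/p})$. Then $U\ge Q$ on $[\zeta+\eps,\infty)$, so by \eqref{minp},
\[
U(\zeta')\ge\frac{2Q}\pi\Re\arcsin\frac{\zeta'}{\zeta+\eps}.
\]
We have $|\arcsin\xi-\pi/2|\le c|\xi-1|^{1/2}$ for $|\xi-1|\le1$. With $r=\eps(1+Q)^{-2}$, the infimum in \eqref{disc} is therefore at least $Q-c$. Thus
\[
N(\zeta)^2\le c\eps^{-4}(1+Q)^8e^{-(1+\eps)Q}\le c\eps^{-13}\frac{e^{-Q}}{1+Q}.
\]
Replacing $f(\zeta)$ by $(f(\zeta)+\overline{f(\bar\zeta)})/2$ preserves $f(\zeta_0)$ and both bounds on $N$. So we may take $f$ real on the axis. Define
\[
F(w)=c^{-1}\eps^{13}\chi(\zeta)f(\zeta+\eps)^2,\qquad
\chi(\zeta)=\Bigl(\frac{\zeta}{(1+\zeta)^2}\Bigr)^{2k+1}.
\]
On $\Pi$, since $2p\ge1$,
\[
|\chi|+|\zeta\chi|+|\zeta\chi'|\le c\min(|\zeta|,1/|\zeta|)^{2k}\le c\psi(w).
\]
As $w\,d/dw=-p\zeta\,d/d\zeta$, we get $F(0+)=0$ and \eqref{small}, provided the constant in $F$ is large enough. Then $0\le F\le\int_0^\infty\psi(u)du/u\le1$ on the axis.

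By construction, $F(1)=c^{-1}v^{-26}e^{-v}$. By \eqref{small}, $|F'|\le2e^{2-v}$ on $[1/2,1]$. So $F\ge F(1)/2$ on a subinterval of length $c^{-1}v^{-26}$, which proves \eqref{large}. The last claim holds because $F$ is holomorphic in $\zeta$ for $\Re\zeta>-\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $F$ from Lemma \ref{bump} with $q=q_n$ and $a=x-\tau$. Put $\ell=\eta\lambda(x)/(12M^2)$ and
\begin{equation}\label{alt}
h_1(\tau+u)=g(u)+\ell d(u),\qquad h_2(\tau+u)=h_1(\tau+u)+\ell F'(u),
\end{equation}
with a function $d\ge0$ chosen below. By \eqref{real},
\begin{equation}\label{dom}
\ell\psi(w)\le\frac\eta{12M}|w|g(|w|).
\end{equation}

If $\cG=\cA(p,M)$, take $d=0$. By \eqref{small} and \eqref{dom}, $|h_2/h_0-1|\le\eta/12$. Also, \eqref{class} holds for $h_2(\tau+\cdot)$ with the leading factor $M(12M+1)/(12M-1)\le M+1$.

If $\cG=\cP$, apply Cauchy's formula around the negative axis. By \eqref{small}, it gives
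\[
F'(u)=\int_0^\infty\frac{\sigma(s)\,ds}{s+u},\qquad
|\sigma(s)|\le\sigma_0(s):=a^{-1}\min\bigl(s/a,(a/s)^2\bigr),
\]
with $\sigma$ real. Take $d(u)=\int_0^\infty\sigma_0(s)(s+u)^{-1}ds$. Then $d$ and $d+F'$ are in $\cP$, and $|F'|\le d\le3/(a+u)$. Since $g$ is non-increasing and $ug(u)$ is non-decreasing, $g(u)\ge\lambda(x)/(a+u)$. So $0\le h_j/h_0-1\le\eta/2$.

In both cases $h_1\ge h_0$, and $r=h_2/h_1-1$ satisfies
\[
r(t)^2\le\frac{\kappa(y_n(t))}{144},\qquad
\kappa(y)=\frac1{(y\vee1)(1+\frac12\ln_+y)^2}.
\]
The log-likelihood ratio of one observation is $-\Delta\ln(1+r(T))+e^{\beta\cdot Z}\int_0^Trh_1$. Its second term has expectation $\mathbb E_1\Delta r(T)$ under $\PP_1$. Hence the Kullback--Leibler divergence between the laws of the samples is
\begin{equation}\label{KL}
\mathcal K(\PP_1,\PP_2)=n\mathbb E_1\Delta\{r(T)-\ln(1+r(T))\}\le n\mathbb E_1r(T)^2 .
\end{equation}
As $h_1\ge h_0$, we have $\PP_1(y_n(T)\le y)\le\PP(y_n(T)\le y)\le y/n$. Since $\kappa$ is non-increasing, the divergence is at most $\int_0^\infty\kappa/144=1/48$. By Pinsker's inequality, the total variation distance is less than $1/8$.

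On the other hand, $\ln S_1(x\mid z)-\ln S_2(x\mid z)=e^{\beta\cdot z}\ell F(a)$. Any estimator errs by at least half of this gap with probability at least $7/16$ under one of the two laws. With \eqref{large}, this proves (ii).

It remains to compare the exponents $V^{(1)}$, $V^{(2)}$ of $h_1$, $h_2$ at $x$. By Theorem \ref{upper}(i), $\PP_j(|\widehat V_n(x)-V^{(j)}|>2)<1/5$. By the bound on total variation, the two complementary events intersect. So $|V^{(1)}-V^{(2)}|\le4$. If $d=0$, then $V^{(1)}=V_n(x)$. If $\cG=\cP$, then $\int_0^ud\le3\sqrt{u/a}$. Adding $c\ell\Re\sqrt{w/a}$ to a majorant for $h_1$ then gives one for $h_0$. Thus $0\le V_n(x)-V^{(1)}\le c\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{horizon}}

From now on, $c'$ denotes constants which may depend on the law of $(X,C,Z)$. Put $x_0=\tau+1$, and choose $t_0\in(\tau,x_0)$ with $\PP(T\ge t_0)>0$. For large $n$ we have $y_n(t_0)\ge\sqrt n$, and $Y_n(t_0)\ge\sqrt n$ with probability tending to one. Let
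\[
W_n(x)=\sup_{t>0}(1\wedge t/x)^p\ln_+y_n(t).
\]
In this supremum and in that of Lemma \ref{pot}(c), discarding the times $t<t_0$ costs at most a factor $2$. For $t\ge t_0$, the weights $1\wedge t/x$ and $1\wedge(t-\tau)/(x-\tau)$ are comparable. With \eqref{ratio}, we obtain, uniformly in $x\ge x_0$,
\begin{equation}\label{VW}
V_n(x)\asymp W_n(x),\qquad\widehat W_n(x)=W_n(x)+O_{\PP}(1).
\end{equation}
This uses only \ref{C1}--\ref{C3}.

Since $th_0(t)\ge\lambda(x_0)/M$ for $t\ge x_0$, there is $\gamma>0$ such that
\begin{equation}\label{decay}
y_n(t)\ge k^\gamma y_n(kt),\qquad t\ge x_0,\ k\ge1 .
\end{equation}
If $t>x\ge x_0$ and $y_n(t)>1$, this gives $\gamma\ln(t/x)\le W_n(x)$. Therefore
\[
W_n(x)\le(\Lambda_n/x)^p\le W_n(x)e^{pW_n(x)/\gamma}.
\]
So $x_n/\Lambda_n\to0$ if and only if $V_n(x_n)\to\infty$.

In case (i), $D\to\infty$ in probability, $D=O_{\PP}(V_n(x_n))$ and $\Xi_n=O_{\PP}(1)$. As $\lambda$ is bounded, Theorem \ref{upper} gives the claim. In case (ii), $V_n(x_n)$ is bounded along a subsequence, and we apply Theorem \ref{lower} with a fixed $\eta$.

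Finally, on the event \eqref{ratio}, take $k^\gamma=K$ in \eqref{decay}. For $t\ge x_0$,
\[
\ln_+Y_n(kt)\le\ln_+y_n(t),\qquad\ln_+y_n(kt)\le\ln_+Y_n(t).
\]
Now $\widehat\Lambda_n=\sup_tt(\ln_+Y_n(t))^{1/p}$. The times below $kx_0$ contribute at most $kx_0(\ln n)^{1/p}$ to $\Lambda_n$ and $\widehat\Lambda_n$, and for large $n$ both are at least $t_0(\frac12\ln n)^{1/p}$. So their ratio lies between $1/(c'k)$ and $c'k$. \qed

\subsection{Proof of Theorem \ref{mean}}

Write $H=H(\cdot\mid z)$, $S=S(\cdot\mid z)$ and $J(x)=H(x)-\ln x$. Here $c'$ may also depend on $z$ and $\eps$. By assumption, there is $\gamma>0$ such that, on $[x_0,\infty)$,
\begin{equation}\label{J}
J(x)\ge\gamma H(x)-c',\qquad H(x)\ge\ln x-c' .
\end{equation}
By \eqref{VW}, $V_n(x)\ge\sqrt{\ln n}/c'$ for $x_0\le x\le(\ln n)^{1/(2p)}$. Hence $E_n\ge(\ln\ln n)/c'$. Also by \eqref{VW}, with probability tending to one, $\bar x\ge x_0$ and $V_n(\bar x)\asymp\sqrt D=o(E_n)$.

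Fix $0<\eps<1$. By \eqref{real}, $\lambda\le cH$. Thus Theorem \ref{upper} gives, with probability tending to one, for all $x\in[x_0,\bar x]$,
\[
\sup_{t\le x}\bigl|\ln(\widetilde S(t\mid z)/S(t))\bigr|\le(1+H(x))e^{-(1-\eps)V_n(x)}.
\]
The factors $D^2$ and $\widehat V_n^{\,c}$ have been absorbed using $V_n(x)\ge\sqrt D/c'$. The right side is $o(1+H(x))$ uniformly. So $|e^y-1|\le|y|e^{|y|}$ and \eqref{J} yield
\begin{align*}
x\,|\widetilde S(x\mid z)-S(x)|&\le c'\exp\bigl(-J(x)+\tfrac12\eps\gamma H(x)-(1-\eps)V_n(x)\bigr)\\
&\le c'x^{-\eps\gamma/2}e^{-(1-\eps)E_n}.
\end{align*}
On $[0,x_0]$ the error is at most $c'e^{-(1-\eps)V_n(x_0)}\le c'e^{-(1-\eps)E_n}$. For $x\ge\bar x$ we have $J(x)\ge E_n-V_n(\bar x)$, and so
\[
xS(x)\le c'x^{-\eps\gamma}e^{-(1-\eps)(E_n-V_n(\bar x))}.
\]
Integrating these three bounds proves the first claim, since $\eps$ is arbitrary.

For the converse, choose $x=x_n\ge x_0$ with $J(x)+V_n(x)\le E_n+1$. Use \eqref{alt} with $\eta=1/(\lambda(x)E_n)\to0$, so that $\ell\asymp1/E_n$. Since $F\ge0$, we have $S_1\ge S_2$ everywhere. Also, $S_1(t\mid z)\ge S(x)/c$ for $t\le x$. By \eqref{large}, with $a=x-\tau\ge x/x_0$ and $v\le E_n+c'$,
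\[
\mu_1-\mu_2\ge c^{-1}S(x)\,\ell\int_0^aF\ge e^{-(1+o(1))E_n}.
\]
The total variation distance is less than $1/8$, and we conclude as before. \qed

\subsection{Proofs of Theorems \ref{bounded} and \ref{weibull}}

Let $t_C<\infty$ and $0<r<u_C$. By Lemma \ref{pot}(a),
\[
\tfrac12\,\omega(r/u)\ln_+y_n(\tau+r)\le V_n(\tau+u)\le\tfrac12\,\omega(u_C/u)\ln n .
\]
Lemma \ref{pot}(b), applied to $\mathbf 1_{(0,r]}$, gives $\omega(r/u)\ge\omega(r/u_C)\omega(u_C/u)$. Letting $n\to\infty$ and then $r\uparrow u_C$ proves the uniform equivalent. The order of $\Lambda_n$ follows from its definition.

Taking $x$ fixed and large in the definition of $E_n$ shows that $E_n=o(\ln n)$. So any near-minimizer tends to infinity. We may therefore replace $V_n(x)$ by $\pi^{-1}(u_C/x)^p\ln n$, and $J(x)$ by $(A-1)\ln x$ or $Ax^k$. Minimizing over $x$ completes the proof of Theorem \ref{bounded}.

In the setting of Theorem \ref{weibull}, $2q_n(\xi t_n)/\ln n\to q(\xi):=(1-\xi^k)_+$. The convergence is uniform by monotonicity. Since $y_n(2t_n)\le1$ for large $n$, this gives the order of $\Lambda_n$. By Lemma \ref{pot}(a), it remains to prove that $\cV q=\Psi$. As for Freud weights in potential theory \cite{ST}, we superpose the solutions for intervals. The function
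\[
U(w)=\int_0^1\Omega_{\xi_0r^{1/k}}(w)\,dr
\]
is bounded, continuous and superharmonic, and equals $\Psi$ on the axis. It is harmonic off $(0,\xi_0]$ and vanishes on the edges of $\Sigma$. By a change of variable,
\[
1-\Psi(\xi)\le\int_0^{(\xi/\xi_0)^k}\bigl(1-\omega(\xi_0r^{1/k}/\xi)\bigr)dr=\xi^k,
\]
with equality for $\xi\le\xi_0$. So $U$ is a majorant of $q$, and equals $q$ on $(0,\xi_0]$. By the minimum principle, every non-negative superharmonic function which is at least $q$ on $(0,\xi_0]$ is at least $U$. \qed

\subsection{Proof of Theorem \ref{hall}}

With probability tending to one, $\Xi_n\le D$ and $Y_n(t_0)\ge\sqrt n$. Then $H_0$ is a fit at $\tau$, so $1/\widehat\theta\le1/\theta$. Let $G$ be any fit at $\tau$ with $\lim tG'(t)\le1/\theta$, and put
\[
F=(H_0-G)(\tau+\cdot),\qquad\phi_G(u)=1/\theta-uG'(\tau+u).
\]
Since $1-u/(s+u)=s/(s+u)$, both $\phi$ and $\phi_G$ belong to $\cP$. The function $F_1(u)=\int_0^uF-uF(u)$ is a primitive of $\phi-\phi_G$. By \eqref{fit} and the monotonicity of the band,
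\[
|F_1(u)|\le8Dt_C(1+\widehat q_n(u))e^{-\widehat q_n(u)}\quad\text{whenever }\widehat q_n(u)>0 .
\]
Let $a=(\ln n)^2/c'$. By Lemma \ref{pot}(c), $\cV\widehat q_n(a)\ge c$ if $c'$ and $n$ are large. Lemma \ref{stab} gives $\sup_{u\le a}|F_1(u)|\le c(Dt_C+a\phi(a))$. Hence
\[
\frac1\theta-\lim_{t\to\infty}tG'(t)=\phi_G(\infty)\le\frac2a\int_{a/2}^a\phi_G\le c\Bigl(\phi(a/2)+\frac{Dt_C}a\Bigr).
\]
Taking the supremum over $G$ proves consistency and the rate.

For the lower bound, let $a=u_C\ln^2n$ and $\alpha_k=(k+\frac12)\pi$. The expansion $1/\cosh\zeta=\sum_{k\ge0}(-1)^k2\alpha_k/(\alpha_k^2+\zeta^2)$ gives
\begin{align*}
f(u)&:=\frac1{(u+a)\cosh\sqrt{a/u}}\\
&=\frac1{(u+a)\cos1}-\sum_{k\ge0}\frac{2(-1)^k}{\alpha_k(\alpha_k^2-1)}\,\frac1{u+a/\alpha_k^2}.
\end{align*}
Thus $f(u)=\int(s+u)^{-1}(\nu_2-\nu_1)(ds)$, where $\nu_1,\nu_2$ are positive measures on $(0,a]$ whose masses are finite and do not depend on $a$. These masses differ by $\lim_{u\to\infty}uf(u)=1$. Define
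\[
h_j(\tau+u)=g(u)+\delta a^{-\rho}\int\frac{\nu_j(ds)}{s+u},\qquad j=1,2 .
\]
This adds at most $c\delta a^{-\rho}(1\wedge a/u)\le c\delta u^{-\rho}$ to $\phi$. So \eqref{hallc} holds with $2K$ for a small fixed $\delta>0$. The tail indices tend to $\theta$ and satisfy $1/\theta_2-1/\theta_1=\delta a^{-\rho}$.

On $(0,u_C]$ we have $f\le2/(an)$ and $g\ge g(u_C)>0$. By \eqref{KL}, $\mathcal K(\PP_1,\PP_2)\to0$. No estimator can therefore have error $o_{\PP}(a^{-\rho})$ under both laws. \qed

\end{document}
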